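# Narrow Deep Belief Networks approach the parameter count but cannot reach it

Claude

*Autonomous unpublished manuscript*

**Keywords:** Deep Belief Networks, Universal Approximation, Lower Bounds

## Abstract

A Deep Belief Network of width $n$ has enough parameters to describe all distributions on $\{0,1\}^n$ once it has $\lambda_n=\frac{2^n-n-1}{n(n+1)}$ hidden layers. The universal approximators of Le Roux and Bengio (2010) and Montúfar and Ay (2011) are deeper than this by a factor of order $n$. We show that $\lambda_n+O(2^n\log n/n^4)$ hidden layers suffice, even to represent every strictly positive distribution exactly. We also show that $\lambda_n+(1-o(1))2^n/n^4$ hidden layers are necessary. The parameter-counting bound is therefore not attainable, and its distance from the true minimal depth is determined up to a logarithmic factor.

## 1 Introduction

A Deep Belief Network (DBN) (Hinton *et al.*, 2006) generates a binary vector by sampling a Restricted Boltzmann Machine (RBM) and passing the sample down through layers of stochastic sigmoid units (Neal, 1992). We ask how deep it must be to approximate every distribution on $n$ bits when no layer is wider than the visible one.

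Sutskever and Hinton (2008) obtained universal approximation with about $3\cdot2^n$ layers of width $n+1$. Le Roux and Bengio (2010) reduced this to $2^n/n+1$ layers of width $n$, for $n$ a power of two, and asked whether the resulting order of $n2^n$ parameters is necessary. Montúfar and Ay (2011) gained a further factor of almost two. They also noted that $L$ hidden layers carry $Ln(n+1)+n$ parameters, so that universality requires

$$L\ \ge\ \lambda_n:=\frac{2^n-n-1}{n(n+1)}.$$

These are the best published bounds we know of. Montúfar (2014) extended them to non-binary units and expected the upper bound to be tight up to sublinear factors. Merkh and Montúfar (2022) reached the minimal number of *trainable* parameters, in networks with many more fixed ones. Recently, Smirnov (2026) showed that the architecture of Sutskever and Hinton represents every strictly positive distribution exactly.

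Let $L(n)$ be the least number of hidden layers of a universal approximator of width $n$. We prove that, for an absolute constant $C$ and all large $n$,

$$\lambda_n\left(1+\frac1{n(n+1)}\right)\ \le\ L(n)\ \le\ \lambda_n\left(1+\frac{C\log n}{n^2}\right).\tag{1}$$

In particular, $L(n)=2^n/n^2-2^n/n^3+O(2^n\log n/n^4)$. The upper bound (Theorem 5) also holds for exact representation. Its network has fewer connection weights than the target has degrees of freedom, so even the biases must be put to use: only $O(\log n)$ of the $n(n+1)$ parameters of an average layer are wasted. The lower bound (Theorem 6) shows that wasting about one parameter per layer is unavoidable.

Several of our tools are borrowed. Sharing mass out of one state comes from Sutskever and Hinton (2008), and performing transfers with single units, many at a time, from Le Roux and Bengio (2010). The use of Brouwer's theorem to obtain exactness follows Smirnov (2026). Our units are related to nested threshold functions, which are specified by $n+1$ points (Anthony *et al.*, 1995). Our table lookups are in the spirit of Nechiporuk (1964) and Lupanov (1973), and use the cube argument of Szemerédi (1969). The lower bound takes a tropical point of view, as Cueto *et al.* (2010) did for the dimension of RBMs.

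## 2 Deep Belief Nets

A DBN of width $n$ with $L$ hidden layers has states $\mathbf h^0,\dots,\mathbf h^L$ in $H_n=\{0,1\}^n$, of which $\mathbf h^0$ is visible. The top two layers form an RBM: their joint probability is proportional to the exponential of a linear form in $n^2+2n$ parameters. For $\ell\le L-2$, the bits of $\mathbf h^\ell$ are independent given $\mathbf h^{\ell+1}=x$, with

$$P(\mathbf h^\ell_i=1\mid x)=\mathrm{sigm}\Big(b^\ell_i+\sum_jw^\ell_{ij}x_j\Big),\qquad \mathrm{sigm}(a)=\frac1{1+e^{-a}}.$$

The argument of the sigmoid is the *input* of unit $i$. The unit *flips* if its output differs from $x_i$, and *copies* otherwise. The DBN is a *universal approximator* if the attainable laws of $\mathbf h^0$ are dense among all distributions on $H_n$.

Put $N=2^n$. Binary vectors are added modulo 2. We write $e_j$ for a basis vector, $1_E$ for the indicator vector of a set $E$ of coordinates, and $\bar x$ for the complement of $x$. A *flat* is an affine subspace of $H_n$ over $\mathbb F_2$.

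The weights below depend continuously on a distribution $q$ ranging over a compact set, and also on a large number $\omega$. A *limit layer* is the limit of the transition probabilities of a layer as $\omega\to\infty$, convergence being uniform in $q$. A unit that is not mentioned has input $\omega(2x_i-1)$ and copies. We work with limit layers, and return to finite $\omega$ in the proof of Theorem 5.

## 3 A Deep Belief Network with almost no spare parameters

Throughout this section $n$ is sufficiently large.

### 3.1 Overview

All the mass starts on one vector, the *reservoir*, and the target probabilities are split off from it. Almost every unit has to produce $n+1$ of them.

Producing $n$ is not hard: a unit can flip with prescribed probabilities at $n$ vectors while the overall size of its weights tends to infinity. That size is the last parameter. To use it we must keep it finite, and the unit then makes errors everywhere. These errors can swamp the very small probabilities of the target. We control them in three ways.

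- The probabilities produced by the last parameter are made in decreasing order, so later errors are negligible compared with what is already stored.
- Each is produced as the mass left behind in a subcube that the unit otherwise empties. Errors of other units in the same layer only move mass within that subcube.
- It is delivered to its destination by a later unit, which also removes whatever has leaked there before.

### 3.2 Moving mass without extra units

**Theorem 1.** *Let $F$ be a flat, let $\varphi:F\to H_n$ be affine and injective with $\varphi(F)\cap(F\cup\bar F)=\emptyset$, and let $\theta\in[0,1]$. Then $O(n^2)$ limit layers send each $x\in F$ to $\varphi(x)$ with probability $\theta$, leave it in place otherwise, and fix every vector outside $F$.*

*Proof.* Suppose first that $F$ is a subcube on which $x_j$ is constant, say 0, and that $\varphi(x)=x+e_j$. Let $d(x)$ count the other defining conditions of $F$ that $x$ violates. Give unit $j$ the input $\omega(nx_j-d(x))+\beta$, where $\beta$ is $\mathrm{sigm}^{-1}(\theta)$ truncated to $[-\omega/2,\omega/2]$. This has the required limit, uniformly in $\theta$.

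We reduce to this case by permutations. Take a set $I$ of coordinates and a pattern $a$ on $I$. Put $y_j=1$ if $x_j=a_j$, and $y_j=-1$ otherwise. Give each unit $j\in I$ the input

$$\omega\Big((|I|-2)y_j-\sum_{l\in I\setminus j}y_l\Big),$$

negated if $a_j=0$. The unit flips exactly when all the $y_l$ agree, so the layer exchanges the patterns $a$ and $\bar a$. For $j\notin I$, compose the exchanges for $(a,0)$ and $(a,1)$ on $I\cup\{j\}$ with the exchange for $a$ on $I$. The result flips $x_j$ exactly when $x_I\in\{a,\bar a\}$.

Now use the coordinates $x_1$ and $z_j=x_1+x_j$, $j\ge2$. Taking $1\in I$, we can flip any $z_j$ conditionally on the values of any other $z_l$. By Gaussian elimination, an affine permutation of $z$ costs $O(n^2)$ layers. So does an affine permutation of $(z_3,\dots,z_n)$ conditional on $z_2=0$. We can also complement all of $x$ conditionally on $z_2=0$, which changes $x_1$ and preserves $z$.

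Cut $F$ into at most four flats, treated in turn, so that $x_1$ is constant on $F$ and on $\varphi(F)$. By hypothesis the $z$-projections of $F$ and $\varphi(F)$ are disjoint. After an affine permutation of $z$ we may thus assume $z_2=0$ on $F$ and $z_2=1$ on $\varphi(F)$. Permutations conditional on $z_2=0$ then make each $x\in F$ differ from $\varphi(x)$ in $z_2$ only. A last affine permutation of $(z_3,\dots,z_n)$ makes $F$ a subcube. Apply the first case and undo the permutations. □

We call this operation a *move*. Inside a flat on which $x_1$ is constant, all moves between disjoint subflats are allowed. With at most $n$ moves we can therefore *project* such a flat along a subspace, or *spread* mass uniformly along a subspace (using $\theta=1/2$). We can also *pour* a prescribed amount of the mass of one vector onto another, passing through a third if the two are complementary.

### 3.3 Dividing the cube

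Split the coordinates into three groups.

- The first $\lceil16\log_2n\rceil$ coordinates form the *label*. The vectors with a given label form a *slab*.
- The *ladder* consists of sets $P_0,Q_0,P_1,Q_1,\dots,P_b,Q_b$, where $b=\lfloor\log_2(n/2)\rfloor$. The sets $P_1,\dots,P_b$ have one coordinate each, and the others have two.
- The remaining set $Y$ consists of the *address* coordinates.

Label and ladder coordinates are called *control* coordinates. Their number is $k\le19\log_2n+O(1)$. We identify a label with its extension by zeros.

Let $J$ be the set of labels within distance 2 of the all-zero or the all-one label, so that $|J|=O(\log^2n)$. Choose labels $\sigma_1,\dots,\sigma_n$ such that the sets $\sigma_i+J$ are disjoint. Next choose a subspace $\Sigma$ of labels with first bit 0, of size $W\in[n^6,2n^6)$, containing no nonzero difference of two elements of $\bigcup_i(\sigma_i+J)$. Both choices can be made greedily, since $W(n|J|)^2=o(n^{16})$.

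The slabs with labels in $\sigma_i+\Sigma+J$ form the *zone* of unit $i$. The zones are disjoint and closed under complement. Reserve two further complementary slabs. One contains the reservoir $o$, and the other is the *scratch* slab.

All other vectors are *storage positions*, and there are at least $N(1-n^{-7})$ of them. List them slab by slab, lexicographically within each slab. An aligned run of $2^j$ positions in a slab is then a subcube.

We use two sizes $v\in\{v_0,v_1\}$. Here $v_0=2^{\lfloor n/4\rfloor}$, and $v_1$ is the power of two in $[Nn^{-100},2Nn^{-100})$. Aligned runs of $v$ and of $Wv$ positions are called *shelves* and *bins* respectively. For each $i$, choose a subspace $V_i$ of size $v$, supported on $Y\setminus\{i\}$, whose nonzero vectors have weight at least 66. The greedy Gilbert–Varshamov construction gives one, since $vn^{65}=o(2^{|Y|})$.

### 3.4 Filling a shelf

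**Theorem 2.** *Given a shelf $R$ of size $v_1$ and any set $R'$ of $v_1$ storage positions, $O(v_1\log n/n^3)$ limit layers realize an involution of the storage positions that exchanges $R'\setminus R$ with $R\setminus R'$. They fix $o$ and all other storage positions.*

*Proof.* We first match the two sets. If $aN$ points of each are unmatched, then by averaging some translation matches at least $a^2N$ of them. This increases $1/a$ by at least 1. After $n^{106}$ translations at most $Nn^{-106}$ pairs remain, and we match those arbitrarily.

Put $d=\lfloor n/7\rfloor$, and call an aligned run of $2^d$ positions a *block*. A *job* exchanges $x$ and $x+\gamma$ for all $x$ in a subset $X$ of a block, where $\gamma$ carries that block to a different one. The translations give at most $n^{106}N/2^d$ jobs, and each remaining pair gives one more. With $\eta=n^{-210}$, we will perform a job in

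$$O\big(n^2+\min(|X|,\eta2^d)+|X|\log n/n^3\big)\tag{2}$$

layers. Summing gives $O(Nn^{-104}+v_1\log n/n^3)$, as required.

Move the two blocks into the scratch slab, so that $x$ and $x+\gamma$ become $(\alpha,0)$ and $(\alpha,1)$ with $\alpha\in\mathbb F_2^d$, all other non-label bits being 0. Let $f$ be a real affine function with no zero on $H_n$. The input

$$\omega\big(f(x)-C_1\cdot\mathrm{dist}(x,\text{scratch})+C_2x_j\big),\qquad C_1>\max|f|,\quad C_2>(n+1)C_1,$$

computes $x_j\vee[f(x)>0]$ in the scratch slab and copies elsewhere. Bits can be cleared by the first case of Theorem 1. So we can run threshold circuits on the spare bits. It suffices to compute the flag $[\alpha\in X]$, add it to the bit distinguishing the two blocks, clear the work bits, and move the blocks back.

Let $2^j$ be the largest power of two not exceeding $d/(210\cdot2\log_2n)$. Suppose $X$ has density at least $\eta$ in $\mathbb F_2^d$. For uniform $\alpha,\gamma_1,\dots,\gamma_j$, all sums of $\alpha$ with a subset of the $\gamma_l$ lie in $X$ with probability at least $\eta^{2^j}\ge2^{-d/2}$, by $j$ applications of Cauchy–Schwarz. The $\gamma_l$ are dependent with probability at most $2^{j-d}$. Hence $X$ contains $d^2$ cosets of one $j$-dimensional subspace $\Lambda$.

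Membership in these cosets can be tested in $O(1)$ layers, as follows.

1. Choose $j$ coordinates on which $\Lambda$ projects bijectively. With $2^j\le d$ gates, compute the indicator of each pattern on these coordinates. Let $\alpha'\in\Lambda$ have the same pattern as $\alpha$. Each bit of $\alpha'$ is a sum of these indicators.
2. With $d$ gates, compute the products $\alpha_l\alpha'_l$. The integer $\rho=\sum_l2^l(\alpha_l+\alpha'_l-2\alpha_l\alpha'_l)$ identifies the coset of $\alpha$, and is affine in the available bits.
3. Write the $d^2$ admissible values of $\rho$ in increasing order in a $d\times d$ table. With $d$ gates, compare $\rho$ with the first entry of each row. Every entry of the only row that can contain $\rho$ is an affine function of the outcomes.
4. With $2d$ gates, test $\rho\le$ and $\rho\ge$ each entry of that row. More than $d$ tests succeed exactly when $\rho$ is in the table. Add this outcome to the flag by a logical or, and clear the work bits.

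Including $\alpha$, this uses $6d+O(1)$ bits, which are available. It deals with $d^22^j=\Omega(n^3/\log n)$ points of $X$. Remove them and repeat until the density is below $\eta$. Then test the remaining points one at a time. This proves (2). □

### 3.5 Using every parameter of a unit

The *cost* $G(x)$ of unit $i$ at $x$ is the number such that the unit flips with probability $\mathrm{sigm}(-G(x))$. We call $x+e_i$ the *partner* of $x$. Our inputs have the form $\kappa x_i-g(x)$, with

$$g(x)=-U+\sum_{j\ne i}w_jx_j,\qquad\text{so that}\qquad G(x)=\begin{cases}g(x)&\text{if }x_i=0,\\ \kappa-g(x)&\text{if }x_i=1.\end{cases}$$

Control units will produce $n$ probabilities each.

**Theorem 3.** *Let $i$ be a control coordinate. Define its sources by $\xi_j=e_j$ for $j\ne i$ and $\xi_i=\bar0$. For any reals $c_1,\dots,c_n$, unit $i$ of a limit layer can flip with probability $\mathrm{sigm}(-c_j)$ at each $\xi_j$, flip surely at $0$, and copy everywhere else.*

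*Proof.* Take $U=\omega$, $w_j=\omega+c_j$ and $\kappa=g(\bar0)+c_i$. Then $G(\xi_j)=c_j$ and $G(0)=-\omega$, and all other costs tend to $+\infty$. □

Address units will produce $n+1$. Let $Q=\bigcup_lQ_l$. Give each ladder coordinate $j$ a sign $\varepsilon_j$, equal to $-1$ on $Q$ and $+1$ elsewhere. Give it also a height $a_j$, equal to 1 on $P_0$, to $2^l+1$ on $P_l$ for $l\ge1$, and to $2^l$ on $Q_l$. Let $\pi(j)$ be the set preceding that of $j$ in the list $P_0,Q_0,\dots,P_b,Q_b$, with $\pi(j)=\emptyset$ on $P_0$. Then

$$a_j=\varepsilon_j+\sum_{l\in\pi(j)}a_l.\tag{3}$$

Since $2^b\le|Y|-1\le2^{b+2}-2$, some set $E\subset Q$ meeting $Q_b$ has total height $|Y|-1$. For $i\in Y$ we define the following.

- The *sources* are $\xi_j=e_j$ for $j\in Y\setminus\{i\}$, $\xi_j=e_j+1_{\pi(j)}$ for ladder coordinates, $\xi_j=e_j+1_Q$ for label coordinates, and $\xi_i=\overline{1_Q}$. The sources with $j\in\bigcup_lP_l$ are called *reversed*.
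- The *carriers* $t_1,t_2$ are the two vectors $e_j$ with $j\in Q_5$.
- The *tray* $T$ is the subcube with label 0 and ladder part $1_E$. It contains $u=1_E+1_{Y\setminus\{i\}}$.

**Theorem 4.** *Let $i\in Y$, $M>0$ and $c_1,\dots,c_n\in[0,32M]$. There are finite weights for unit $i$, continuous in these numbers, with the following properties.*

1. *$G(\xi_j)=-c_j$ for reversed sources, and $G(\xi_j)=c_j$ for the others.*
2. *From every $x\in T$, the unit outputs 0 with probability at most $\mathrm{sigm}(-M)$, with equality at $u$.*
3. *$G\le-32M$ at both carriers, and at $u+\alpha$ for $\alpha\in V_i\setminus\{0\}$.*
4. *$G\ge32M$ at every vector whose label is outside $J$. If $x$ is a source or a carrier, the same holds at $x+\alpha$ for $\alpha\in V_i\setminus\{0\}$, and at $x+e_i+\alpha$ for all $\alpha\in V_i$.*

*Proof.* On the ladder, define recursively $\delta_j=c_j+\sum_{l\in\pi(j)}\delta_l$. Set

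$$U=M+\sum_{j\in Y\setminus\{i\}}c_j+\sum_{j\in E}\delta_j\ \ge\ M,$$

and choose

- $w_j=U+c_j$ for $j\in Y\setminus\{i\}$,
- $w_j=\varepsilon_j(a_jU-\delta_j)$ on the ladder,
- $w_j=c_j-g(1_Q)$ on the label,
- $\kappa=g(\xi_i)+c_i$.

Property 1 follows by substitution, using (3) on the ladder.

As $E$ meets $Q_b$, we have $\delta_j<U$ outside $Q_b$ and $\delta_j\le33U$ on $Q_b$. So each ladder weight has the sign $\varepsilon_j$, and

$$-33U\le g(t_1),\,g(t_2)\le-32U.$$

In particular $g(1_Q)\le-32U$, and each label weight is at least $-g(1_Q)$. The weights are thus negative exactly on $Q$, so $g$ is smallest at $1_Q$ and largest at $\xi_i$. It follows that $G(x)\ge32U$ in two cases:

- $x_i=0$ and the label has at least two ones;
- $x_i=1$ and the label has a zero.

These cases cover the labels outside $J$, and the vectors $x+e_i+\alpha$ of property 4.

Let $\alpha\in V_i\setminus\{0\}$. We have $G(\xi_i+\alpha)\ge66U$. Any other source or carrier $x$ has at most one nonzero address bit, and clearing it leaves a vector with $g\ge-33U$. Since $x+\alpha$ has at least 65 nonzero address bits, $G(x+\alpha)\ge32U$. This proves property 4.

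Finally, the choices of $E$ and $U$ give $g(u)=-M$. This is the maximum of $g$ on $T$, and $g(u+\alpha)\le-66U$. On $T\cap\{x_i=1\}$ the cost is at least $32U$, as shown above. Properties 2 and 3 follow. □

A *fault* occurs when the unit copies at a vector listed in property 3, or flips at one listed in property 4. It has probability at most $e^{-32M}$. The *rounded* unit is obtained by setting these probabilities to zero. It is used only in the analysis.

### 3.6 Working in parallel

Fix a strictly positive target $p^*$, and let $q$ range over

$$K=\Big\{q:\ \sum_xq(x)=1,\quad|q(x)-p^*(x)|\le\tfrac12p^*(x)\text{ for all }x\Big\}.$$

Think of each $x\in H_n$ as a *token* of mass $q(x)$ which may be stored at any position. Call it *light* if $p^*(x)<e^{-5n}$, and put

$$A(x)=\max\{5n,\,-\log p^*(x)\}.$$

Let $N_0\in[Nn^{-7},2Nn^{-7}]$ be a multiple of $Wv_1$, and set aside the $N_0$ tokens with the largest values of $p^*$. An *arrangement* places some of the other tokens on an initial segment of the storage positions, one per position. Its *distribution* gives mass $q(x)$ to the position of $x$, and all remaining mass to $o$. Thus $o$ has mass at least $n^{-7}/2$, and every placed token has $q(x)\le2n^7/N$. Arrangements will depend on $p^*$ but not on $q$.

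Put $B=n^2+|Y|=n(n+1)-k$. The following lemma describes one *phase* of the network.

**Lemma 1.** *Let an arrangement filling a whole number of bins be extended by $B$ further bins. Call the tokens in the last $|Y|$ bins late, and index the shelves of these bins by $(\sigma,i)\in\Sigma\times Y$. Suppose that the tokens on shelf $(\sigma,i)$ are numbered $y(s,\sigma,i)$, $1\le s\le v$, and that:*

1. *$A(y(s,\sigma,i))$ is nondecreasing in the lexicographic order of $(s,\sigma,i)$, and is at least $A(x)$ for every non-late token $x$ of the extended arrangement;*
2. *either $v=v_1$ and all late tokens are light, or $v=v_0$ and none is.*

*Then $Wv+O(n^4v+n^{20})$ limit layers send the distribution of the first arrangement to one that agrees with the distribution of the second within a factor $1\pm e^{-2n}$ at every vector.*

*Proof.* **Cells.** With the unit $i$ understood, write $x[\sigma,\alpha]=x+\sigma_i+\sigma+\alpha$ for $\sigma\in\Sigma$ and $\alpha\in V_i$. These vectors form a flat of size $Wv$, the *cell* of $x$, on which the first bit is constant. To *place* the unit at $(\sigma,\alpha)$ is to give it, at each $x[\sigma,\alpha]$, the flip probability that Theorem 3 or 4 gives it at $x$. This only requires complementing some of its input bits, and possibly its output.

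Consider the sources and carriers of unit $i$, the vector 0 if $i$ is a control unit, and all their partners. Their cells lie in the zone of $i$ and are disjoint. Indeed, their labels lie in $J$, whose elements are distinct modulo $\Sigma$, and two of these vectors with equal control parts differ in at most three address bits. For $i\in Y$ these cells also avoid the trays $T_\sigma=T+\sigma_i+\sigma$. We write $T_\sigma^0$ and $T_\sigma^1$ for the halves of $T_\sigma$ determined by bit $i$.

When all $n$ units are placed in one layer, Theorems 3 and 4 give two facts.

- **(a)** Control bits change only in the zones of control units, and no state leaves or enters a zone.
- **(b)** If the address units are rounded, vectors outside the zones are copied, and a vector in the zone of $i$ can change only in bit $i$. If unit $i$ is placed at $(\sigma,\alpha)$, then in the cells of its sources, carriers and their partners, only the sources and carriers at $[\sigma,\alpha]$ can flip. Those carriers flip surely, and the trays other than $T_\sigma$ are fixed pointwise.

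The *output cell* of a source is its own cell if it is reversed, and the cell of its partner otherwise. For $i\in Y$, the cell of $t_1$ is one more output cell. Identify these $B$ cells affinely with the new bins, so that the vectors $t_1[\sigma,\alpha]$, $\alpha\in V_i$, of unit $i$ correspond to shelf $(\sigma,i)$.

For each such shelf, define $\alpha_2,\dots,\alpha_{v+1}$ by letting $t_1[\sigma,\alpha_{s+1}]$ correspond to the position of $y(s,\sigma,i)$. Put $\alpha_1=\alpha_{v+1}$. For a control unit, let $\alpha_1,\dots,\alpha_v$ be any listing of $V_i$.

**The layers.** Put $r=1/(n^{16}v)$. To *load* a cell is to move mass from $o$ to one of its points and spread it, giving $r$ to each point. To *return* a flat is to project it to a point other than $\bar o$ and move that point to $o$; a flat containing $o$ is simply projected to $o$. Each costs $O(n^3)$ layers.

First load all source cells. Then, for $s=1,\dots,v$, perform the following *round*.

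1. For every $i\in Y$, load the cell of $u$.
2. For each $\sigma\in\Sigma$ in order, apply one *main layer*, in which every unit is placed at $(\sigma,\alpha_s)$, using its own $\alpha_s$.
3. For every $i\in Y$, do three things in order.
   - Return the cells of $t_1+e_i$ and $t_2$, and the flat $\bigcup_\sigma T^1_\sigma$.
   - Move each $(t_2+e_i)[\sigma,\alpha]$ to $t_1[\sigma,\alpha]$, by a single translation.
   - Send the mass of each $T_\sigma^0$ uniformly onto the $v$ vectors $t_2[\sigma,\alpha]$. One projection, one translation and one spreading do this for all $\sigma$ together.

Add a round $v+1$ in which, for each $(\sigma,i)$ with $i\in Y$, the two carriers at $[\sigma,\alpha_{v+1}]$ are sent to their partners by individual moves, followed by step 3. Finally, return all storage positions beyond the first arrangement, move the output cells to their bins, and return all slabs outside storage. These last steps involve $O(n^{16})$ flats.

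The number of layers is as claimed, and the output is supported on the extended arrangement and $o$.

**The parameters.** In main layer $(s,\sigma)$, an address unit $i$ *serves* the token $y=y(s,\sigma,i)$. For any unit, let $x^{(j)}$ be the token corresponding to the point $[\sigma,\alpha_s]$ of the output cell of its $j$-th source. Choose $M$ and $c_j$ by

$$r\,\mathrm{sigm}(-M)=v\,q(y),\qquad r\,\mathrm{sigm}(-c_j)=q(x^{(j)}).\tag{4}$$

If $v=v_1$, then $r/(vq(y))\ge e^{A(y)-2n}$. If $v=v_0$, then $r/(vq(y))\ge2^{n/2}/(2n^{23})$ and $A(y)=5n$. Since $\frac12\log2>\frac5{16}$, both cases give

$$M\ge A(y)/16.$$

Also $q(x^{(j)})\le r/2$, so $c_j\ge0$. For an address unit, $c_j\le A(x^{(j)})+1\le2A(y)\le32M$. Theorem 4 therefore applies.

The probabilities used for loading are chosen to be correct for the *rounded process*, in which all address units are rounded. In that process the zones never hold more than $O(n^2Wvr)=O(n^{-8})$ of the mass, so the reservoir suffices. All parameters are continuous in $q$.

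**Non-late tokens.** In the rounded process, (b) shows that every source point keeps its mass $r$ until its unique turn. By (4) it then leaves the right mass in its output cell, and that mass stays there until the cell is moved to its bin. The tokens of the first arrangement are untouched. So all non-late tokens receive their exact masses.

Couple the true and rounded processes until the first fault. The unit serving $y$ commits a fault with probability at most $e^{-2A(y)}$. The probability of any fault is thus at most $Ne^{-10n}\le e^{-9n}$. Moreover, for each token $x$,

$$\sum_{y\text{ late}:\ A(y)\ge A(x)}e^{-2A(y)}\ \le\ Ne^{-5n}e^{-A(x)}\ \le\ 2e^{-4n}q(x).\tag{5}$$

For a non-late token the sum covers all faults, which gives the required accuracy.

**Late tokens.** Let $y=y(s,\sigma,i)$. For this token, (5) is only guaranteed to cover the faults after main layer $(s,\sigma)$, so we treat that layer directly.

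Let $f(x)$ be its true transition probability from $x$ into $T_\sigma^0$. By (a), $f$ vanishes outside $T_\sigma$. On $T_\sigma$ it equals the probability that unit $i$ outputs 0, whatever the other address units do. Hence $0\le f\le\mathrm{sigm}(-M)$.

Just before this layer, the rounded process has mass $r$ on each of the $v$ vectors $u[\sigma,\alpha]$, and none elsewhere in $T_\sigma$. The true law is within total variation distance $e^{-9n}$ of the rounded one. By properties 2 and 3 of Theorem 4, the true mass of $T_\sigma^0$ after the layer differs from $r\,\mathrm{sigm}(-M)$ by at most

$$rv\,e^{-32M}+e^{-9n}\,\mathrm{sigm}(-M).$$

Since $v\le N$, $1/r\le N$ and $M\ge5n/16$, that mass is $vq(y)(1\pm e^{-7n})$.

Now run the rounded process from an arbitrary state just after this layer. We claim that it ends at the position of $y$ with probability $1/v$ if it starts in $T_\sigma^0$, and with probability 0 otherwise. This follows from (b) in three steps.

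- Step 3 of round $s$ empties the cell of $t_2+e_i$. It leaves on $t_2[\sigma,\alpha_{s+1}]$ exactly $1/v$ of the mass of $T^0_\sigma$.
- Round $s+1$ sends the previous content of $t_1[\sigma,\alpha_{s+1}]$ to the reservoir, and replaces it by the content of $t_2[\sigma,\alpha_{s+1}]$.
- Later rounds use other elements of $V_i$ at this $\sigma$, so they neither add to this mass nor remove from it. It is finally moved to the position of $y$, which has just been emptied.

By (5), the later faults change the outcome by at most $2e^{-4n}q(y)$. So $y$ receives its mass to the required accuracy.

All relative errors on tokens are $O(e^{-4n})$. The reservoir holds the remaining mass, whose ideal value is at least $n^{-7}/2$, so it too is accurate enough. □

We can now assemble the network.

**Theorem 5.** *There is a constant $C$ such that, for all large $n$, a DBN of width $n$ with at least*

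$$\frac{2^n}{n(n+1)}+C\,\frac{2^n\log n}{n^4}$$

*hidden layers represents every strictly positive distribution on $H_n$ exactly, with finite weights. In particular it is a universal approximator.*

*Proof.* We list the arrangements backwards, starting from the visible layer.

1. Start with every token at its own vector, which is the distribution $q$. Delete the $N_0$ tokens set aside. Move the tokens lying outside the first $N-N_0$ storage positions into the gaps.
2. Take $v=v_1$. Repeat the following while there are at least $B$ bins and at least $|Y|Wv_1$ light tokens. Number the $|Y|Wv_1$ tokens with smallest $p^*$ as $y(s,\sigma,i)$, with $p^*$ nonincreasing in lexicographic order. Bring them to their shelves in the last $|Y|$ bins, one shelf at a time, by Theorem 2; completed shelves are not disturbed. Then delete the last $B$ bins.
3. Fewer than $BWv_1$ light tokens remain. Delete them, together with fewer than $BWv_0$ others, so that the number left is a multiple of $BWv_0$. Fill the gaps with tokens from the end.
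4. Take $v=v_0$, and delete $B$ bins at a time until only the reservoir remains.

The network starts at $o$ and reverses these steps. Lemma 1 reverses each deletion of $B$ bins, and the involutions of Theorem 2 reverse themselves. Steps 1 and 3 are reversed by pouring the affected tokens to and from $o$.

A phase places $BWv$ tokens, so the values of $v$ over all phases sum to at most $N/(BW)$. The phases together therefore use at most

$$\frac NB+O\Big(\frac{n^4N}{BW}+\frac{n^{20}N}{v_0}\Big)=\frac N{n(n+1)}+O\Big(\frac{N\log n}{n^4}\Big)$$

layers, because $B=n(n+1)-O(\log n)$. At most $|Y|N/(Bv_1)\le N/(nv_1)$ shelves are filled by Theorem 2, at a total cost of $O(N\log n/n^4)$. The pours cost $O(n^2(N_0+BWv_1))=O(N/n^5)$. One more hidden layer provides the top RBM, whose biases $\pm\omega$ concentrate it on $o$. Any surplus layers copy.

Stochastic matrices preserve pointwise inequalities between measures, so the relative errors of the phases multiply. There are at most $N$ phases. Hence the limit network outputs $q$ within a factor $(1\pm e^{-2n})^N=1+o(1)$ at every vector.

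Let $\Phi_\omega(q)$ be the visible distribution for finite $\omega$. It is continuous in $q$ and converges uniformly on $K$. For large $\omega$ we thus have $|\Phi_\omega(q)-q|\le p^*/2$ pointwise for all $q\in K$. The continuous map $q\mapsto p^*+q-\Phi_\omega(q)$ then sends the compact convex set $K$ into itself. By Brouwer's theorem it has a fixed point, at which $\Phi_\omega(q)=p^*$. □

## 4 Parameter counting is not tight

The control units of Section 3 each waste a parameter. We now show that some waste occurs in every universal approximator. The reason is that a unit with comparatively small weights blurs all very small probabilities along its own coordinate.

**Theorem 6.** *Let $n\ge7$. A universal approximator of width $n$ with $L$ hidden layers satisfies*

$$L\ge\lambda_n\Big(1+\frac1{n(n+1)}\Big).$$

*Equivalently, it has at least $2^n-1+\lambda_n$ parameters.*

*Proof.* Put $D=n(n+1)$, and list $H_n$ as $x^{(1)},\dots,x^{(N)}$. For $t=1,2,\dots$, take the target $p_t(x^{(j)})\propto\exp(-t^j)$. Choose parameters whose visible distribution is within a factor 2 of $p_t$ at every vector.

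**Scales.** Consider the following finitely many sequences indexed by $t$: the input of each directed unit at each vector, the numbers $-\log P(\mathbf h^\ell=x)$, and the zero sequence. Pass to a subsequence along which each input has constant sign, the ordering of the joint RBM probabilities is constant, and $(1+|f|)/(1+|f'|)$ converges in $[0,\infty]$ for any two of these sequences.

Say that $f$ and $f'$ have the same *scale* if this limit is finite and positive. Scales are totally ordered. The least one, written 0, is that of the bounded sequences. Sequences with distinct nonzero scales are linearly independent.

Let $\tau_\ell(x)$ be the scale of $-\log P(\mathbf h^\ell=x)$, and let $\mathcal T_\ell$ be the set of values of $\tau_\ell$. It contains 0, since some vector has probability at least $1/N$. By the choice of targets, $|\mathcal T_0|=N$.

The logarithm of a sum of a fixed number of positive terms is within a constant of the logarithm of the largest. So each $-\log P(\mathbf h^{L-1}=x)$ is within a constant of a fixed linear form in the $n^2+2n$ parameters of the RBM. Therefore

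$$|\mathcal T_{L-1}|\le(n+1)^2.$$

**One layer.** Fix $\ell\le L-2$, and let $I_i(x)$ be the input of unit $i$ of $\mathbf h^\ell$. Let $S_i$ be the set of nonzero scales of the sequences $I_i(x)$. These sequences are linear in $n+1$ parameters, so $|S_i|\le n+1$. Up to a bounded term,

$$-\log P(\mathbf h^\ell=y)=\min_x\Big(-\log P(\mathbf h^{\ell+1}=x)-\sum_i\log P(\mathbf h^\ell_i=y_i\mid x)\Big).$$

All the terms in the bracket are nonnegative, and each $-\log P(\mathbf h^\ell_i=y_i\mid x)$ is either bounded or within a constant of $|I_i(x)|$. Hence

$$\mathcal T_\ell\subset\mathcal T_{\ell+1}\cup S_1\cup\dots\cup S_n.$$

Let $m_i$ be the largest scale in $S_i\cup\{0\}$, and renumber the units of this layer so that $m_1\le\dots\le m_n$. Call unit $i$ *full* if $S_i\setminus\bigcup_{j<i}S_j$ contains $n+1$ elements of $\mathcal T_\ell$. If $d_\ell$ units are not full, then

$$|\mathcal T_\ell|\le|\mathcal T_{\ell+1}|+D-d_\ell.\tag{6}$$

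In particular, $|\mathcal T_\ell|\ge N-\ell D$ for all $\ell\le L-1$.

Suppose unit $i$ is full. Then $m_i>m_j$ for all $j<i$, and $m_i=\tau_\ell(y)$ for some $y$. Changing bit $j$ of a vector changes the logarithm of its probability by at most $\max_x|I_j(x)|$, which has scale $m_j$. So all $2^{i-1}$ vectors that agree with $y$ outside the first $i-1$ bits have scale $m_i$. This gives $|\mathcal T_\ell|\le N-2^{i-1}+1$, and therefore

$$\ell D\ge2^{i-1}-1.\tag{7}$$

**Summing the losses.** For $n\ge7$ we have $(L-1)D\ge N-(n+1)^2\ge2^{n-1}-1$. So every integer $\ell$ with $0\le\ell<(2^{i-1}-1)/D$ is at most $L-2$. By (7), the $i$-th unit of each such layer is not full. Thus

$$\sum_\ell d_\ell\ \ge\ \sum_{i=1}^n\frac{2^{i-1}-1}{D}\ =\ \lambda_n.$$

Summing (6) now gives

$$N\le(n+1)^2+(L-1)D-\lambda_n=LD+n+1-\lambda_n,$$

which is the claim. □

Theorems 5 and 6 together prove (1).

## 5 Conclusion

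The smallest universal DBN of width $n$ has between $(1-o(1))2^n/n^2$ and $O(2^n\log n/n^2)$ parameters more than the $2^n-1$ degrees of freedom of its target. This answers the question of Le Roux and Bengio (2010) on whether order $n2^n$ parameters are needed. It also shows that counting parameters predicts the terms $2^n/n^2$ and $-2^n/n^3$ of the minimal depth correctly, and then fails.

We have not closed the factor $\log n$ between the two bounds on the excess. It enters the construction twice, through the control units and through the filling of shelves, and we do not know whether it is necessary. The construction is also asymptotic: it needs very large $n$, and we have made no attempt to keep its weights small.
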